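# Controlling the Size of Autocorrelation Robust Tests without Gaussianity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Size-controlling critical values for autocorrelation robust tests are known to exist for generic designs if the errors are stationary and Gaussian. We characterize the innovation distributions for which this remains true for linear processes. We also find the threshold level above which it remains true for *all* strictly stationary errors. For generic designs with $n$ observations and $k$ regressors, this threshold is $1/(n-k)$.

## 1 Introduction

Wald-type tests based on a nonparametric long-run variance estimator have been standard in time series regression since Newey and West (1987) and Andrews (1991). They are usually combined with chi-square critical values or with the fixed-bandwidth values of Kiefer and Vogelsang (2005). Neither choice carries a finite-sample guarantee, and Preinerstorfer and Pötscher (2016) showed that the size can equal one.

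Pötscher and Preinerstorfer (2018), henceforth PP, asked whether some other critical value does better. Their main result, Theorem 3.2, gives a generically satisfied condition on the design under which every significance level can be kept, uniformly over all stationary *Gaussian* errors with a spectral density. Pötscher and Preinerstorfer (2019) showed that this condition is often necessary.

Appendix E of PP extends the theorem to elliptical laws and to laws whose standardized densities have a common integrable envelope. These are assumptions on the $n$-dimensional error vector. They do not follow from stationarity, nor from the errors being a linear process.

In this paper we determine how much of the theorem survives without such assumptions. The findings are as follows.

1. Let the errors be a linear process with arbitrary coefficients and i.i.d. innovations of law $\nu$. Under the design condition of PP, every level can be kept *if and only if* $\nu$ has no atoms and belongs to the Feller class. No density, symmetry, mean, or variance is required. The Gaussian existence theorem is a special case.

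2. Let the errors be an *arbitrary* strictly stationary process. For every design there is a threshold $\alpha_0$ such that all levels above it can be kept and no level below it can. We give a formula for $\alpha_0$ that involves only linear algebra.

3. Generically $\alpha_0=1/(n-k)$, also if the model contains an untested intercept or polynomial trend. Thus, for a generic design, 21 residual degrees of freedom suffice for a $5\%$ test that is valid under strict stationarity alone.

Distribution-free finite-sample regression tests are available for exchangeable errors, see Lei and Bickel (2021), but exchangeability excludes the usual forms of serial dependence. Our upper bound in the second result counts the overlapping windows of one path in which an event can occur. Samorodnitsky and Shen (2013) used such comparisons of shifted windows to bound the density of the location of the supremum of a stationary process. Other borrowed tools are the elementary vectors of Rockafellar (1969), the class of distributions studied by Feller (1967), and a concentration inequality of Esseen (1968).

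Section 2 fixes the setting, Section 3 states the results, and Section 4 gives explicit critical values. Section 5 contains the underlying general theory. All proofs are in the appendices.

## 2 Framework

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix of rank $k$, $1\le k<n$, and $\mathbf U=(\mathbf u_1,\dots,\mathbf u_n)'$. The null hypothesis is $R\beta=r$, with $R$ a $q\times k$ matrix of rank $q\ge1$. We write $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$, $e_t$ for the standard basis vectors, and $e_+$ for the vector of ones. Put
$$A=R(X'X)^{-1}X',\qquad \mathcal A=\operatorname{span}(A'),\qquad \mathcal H=\operatorname{span}(X)^\perp,\qquad M=\Pi_{\mathcal H}.$$
The space $\mathcal L=\{X\beta:R\beta=0\}$ satisfies $\mathcal L^\perp=\mathcal A\oplus\mathcal H$.

We consider the statistics $T(y)=(Ay-r)'\hat\Omega(y)^{-1}(Ay-r)$, set to zero on the set $N^*$ where $\hat\Omega(y)$ is singular. As in PP there are two choices of $\hat\Omega$.

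* The usual autocorrelation robust statistic $T_w$ uses
$$\hat\Omega(y)=A\operatorname{diag}(My)\,\mathcal W_n\operatorname{diag}(My)A',$$
where the matrix $\mathcal W_n$ of lag weights is nonrandom and positive definite. Here $N^*$ equals $\mathsf B=\{y:\operatorname{rank}(A\operatorname{diag}(My))<q\}$. We assume $\mathsf B\neq\mathbb R^n$, since otherwise $T_w\equiv0$. These requirements correspond to Assumptions 1 and 2 of PP.

* The weighted Eicker statistic $T_{E,\mathsf W}$ uses $\hat\Omega(y)=A(\hat K(y)\bullet\mathsf W)A'$. Here $\hat K(y)$ is the Toeplitz matrix of sample autocovariances of $My$, $\bullet$ is the Hadamard product, and $\mathsf W$ is a nonnegative definite Toeplitz matrix with unit diagonal. Then $\hat\Omega(y)$ is nonnegative definite and $N^*=\operatorname{span}(X)$ (PP, Section 3).

Throughout, $T$ is either of these statistics. In both cases $N^*$ is the zero set of a nonzero homogeneous polynomial, and hence a closed Lebesgue null set.

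Under the null hypothesis $T(\mathbf Y)=\tau(\mathbf U)$, where $\tau$ denotes $T$ with $r=0$. The size over a family $\mathfrak P$ of laws of $\mathbf U$ is therefore
$$\operatorname{size}(C,\mathfrak P)=\sup_{P\in\mathfrak P}P(\tau\ge C).$$
We study two families.

* $\mathfrak P_{\rm all}$ consists of the laws of $\mathbf U$ under all strictly stationary real processes $(\mathbf u_t)_{t\in\mathbb Z}$.

* For a law $\nu$ on $\mathbb R$ that is not a point mass, let $\varepsilon_t$ be i.i.d. with law $\nu$. Then $\mathfrak P_\nu$ is the weak closure of the set of laws of $\mathbf U$ under $\mathbf u_t=\sum_j\psi_j\varepsilon_{t-j}$, where $\psi\neq0$ is finitely supported.

Thus $\mathfrak P_\nu$ covers every convergent infinite moving average. For standard normal $\nu$ it covers every centered stationary Gaussian process with a spectral density.

For $z\in\mathbb C\setminus\{0\}$ and integers $s\ge0$, let $E_s(z)=(t^sz^t)_{t=1}^n$. For $0\le s<n$, let $E_s(0)=e_{s+1}$ and $E_s(\infty)=e_{n-s}$. If $\mathcal V$ is a proper subspace of $\mathbb R^n$ with complex span $\mathcal V_{\mathbb C}$, put
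$$\rho(z,\mathcal V)=\min\{s\ge0:E_s(z)\notin\mathcal V_{\mathbb C}\}.$$
This is finite by (A.1) below. The condition in Theorems 3.2 and 3.8 of PP reads
$$\operatorname{span}\big(\operatorname{Re}E_{\rho(z,\mathcal L)}(z),\ \operatorname{Im}E_{\rho(z,\mathcal L)}(z)\big)\not\subseteq N^*\quad\text{whenever }|z|=1.\tag{1}$$

## 3 Size control in regression models with non-Gaussian stationary errors: Main results

### 3.1 Results on size control

#### 3.1.1 Result for linear processes

Let $\varepsilon$ have law $\nu$, and put $V(x)=E[\varepsilon^2\mathbf 1(|\varepsilon|\le x)]$. The law $\nu$ is in the *Feller class* if
$$\limsup_{x\to\infty}\frac{x^2\Pr(|\varepsilon|>x)}{V(x)}<\infty.\tag{2}$$
This class contains all laws with finite variance, all Student laws, and all stable laws.

**Theorem 3.1.**

1. *Suppose that (1) holds, and that $\nu$ has no atoms and satisfies (2). Then for every $0<\alpha<1$ there is a real $C(\alpha)$ with $\operatorname{size}(C(\alpha),\mathfrak P_\nu)\le\alpha$.*

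2. *Suppose that $\nu$ has an atom or violates (2). Then there is a $\pi_\nu>0$, depending only on $\nu$, such that $\operatorname{size}(C,\mathfrak P_\nu)\ge\pi_\nu^{2n-1}$ for every $X$, $R$, and $C$.*

For normal $\nu$, Part 1 yields the existence statements in Theorems 3.2 and 3.8 of PP, which our proof does not use. The critical value may depend on $\nu$. The next result removes all such dependence.

#### 3.1.2 Results for arbitrary stationary processes

A nonzero $b\in\mathcal A$ is *elementary* if its support is minimal under inclusion among the nonzero elements of $\mathcal A$. Elementary vectors with equal support are proportional, so the set $\mathcal E$ of those of norm one is finite. For $b\in\mathcal E$ put
$$\mathcal H_b=\operatorname{span}\{Me_t:b_t\ne0\}\ \text{ if }T=T_w,\qquad \mathcal H_b=\mathcal H\ \text{ if }T=T_{E,\mathsf W}.$$

For $v\in\mathbb R^n$ and $s\in\mathbb Z$, let $v^{(s)}\in\mathbb R^{\mathbb Z}$ be the sequence with $v$ in positions $s+1,\dots,s+n$ and zeros elsewhere. The same notation is applied to subspaces.

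**Definition 3.1.** A finite set $S\subset\mathbb Z$ is *free* if there are an enumeration $s_1,\dots,s_m$ of $S$, in any order, and $b_1,\dots,b_m\in\mathcal E$ such that
$$b_i^{(s_i)}\notin\mathcal H_{b_1}^{(s_1)}+\dots+\mathcal H_{b_i}^{(s_i)}\qquad(i=1,\dots,m).\tag{3}$$
Let $m_\ell$ be the largest cardinality of a free subset of $\{0,\dots,\ell-1\}$, and set
$$\alpha_0=\inf_{\ell\ge1}m_\ell/\ell .$$

The number $\alpha_0$ depends on $X$, on $R$, and on the type of statistic, but not on the weights or on $r$.

**Theorem 3.2.** *As $C\to\infty$, $\operatorname{size}(C,\mathfrak P_{\rm all})$ decreases to $\alpha_0$. More precisely:*

1. *For every $\alpha>\alpha_0$ there is a real $C(\alpha)$ with $\operatorname{size}(C(\alpha),\mathfrak P_{\rm all})\le\alpha$.*

2. *For every $C$ we have $\operatorname{size}(C,\mathfrak P_{\rm all})\ge\alpha_0$. This remains true if one admits only mean-zero errors that are the sum of Gaussian white noise and a function of an independent stationary, irreducible, aperiodic finite Markov chain.*

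3. *We have $\alpha_0\ge1/n$, and $m_\ell/(\ell+n+1)\le\alpha_0\le m_\ell/\ell$ for every $\ell$.*

By Part 2, the threshold cannot be lowered by requiring the errors to have smooth densities, finite moments of all orders, and geometric mixing.

If $N^*=\operatorname{span}(X)$, condition (1) says that $E_{\rho(z,\mathcal L)}(z)\notin\operatorname{span}(X)_{\mathbb C}$ on the unit circle. Its distribution-free counterpart is the same condition on the whole Riemann sphere.

**Theorem 3.3.** *Suppose $N^*=\operatorname{span}(X)$. Then $\alpha_0<1$ if and only if*
$$E_{\rho(z,\mathcal L)}(z)\notin\operatorname{span}(X)_{\mathbb C}\quad\text{for every }z\in\mathbb C\cup\{\infty\}.\tag{4}$$

**Example 3.1.** Let $X=(2,2^2,\dots,2^n)'$ and $R=1$. Then $N^*=\operatorname{span}(X)$ and $\mathcal L=\{0\}$, and (4) fails only at $z=2$. Every level can be kept under Gaussianity, but the size over $\mathfrak P_{\rm all}$ is one for every critical value.

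**Example 3.2.** Let $n\ge3$, $X=(e_+,x)$ and $R=(0,1)$, where $x_t=\mathbf 1(t>t_0)$ and $1\le t_0<n$. This tests for a level shift at a known date. Condition (1) holds for every $t_0$, whereas
$$\alpha_0=1/\min(t_0,n-t_0).$$
The size equals $\alpha_0$ for all large $C$. Hence the $5\%$ level can be kept over $\mathfrak P_{\rm all}$ if and only if each regime contains at least 20 observations. See Appendix A for the proof.

### 3.2 Generic size control

As in Theorem 3.9 of PP, we hold some columns $F$ of the design fixed. We call an $n\times k_F$ matrix $F$ *recursive* if
$$\operatorname{span}(F)=\Big\{y:\sum_{j=0}^{k_F}\theta_jy_{t+j}=0\text{ for }1\le t\le n-k_F\Big\}$$
for real coefficients with $\theta_0\theta_{k_F}\ne0$. Examples are the empty matrix, an intercept, polynomial trends, full sets of seasonal dummies, and cyclical components.

**Theorem 3.4.** *Let $F$ be $n\times k_F$ of rank $k_F<k$, and let $R=(0,\tilde R)$ with $\tilde R$ of dimension $q\times(k-k_F)$. If $T=T_w$, assume that the columns of $F$ together with any $q$ distinct standard basis vectors are linearly independent. Then, for Lebesgue almost every $\tilde X$, the matrix $X=(F,\tilde X)$ has rank $k$, $N^*=\operatorname{span}(X)$, and the following hold.*

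1. *If $F$ is recursive, then*
$$\alpha_0=\frac1{n-k}.$$
*If in addition $k=k_F+1$, then $\operatorname{size}(C,\mathfrak P_{\rm all})=1/(n-k)$ for all large $C$.*

2. *If $F$ is arbitrary and $n>2k$, then $1/n\le\alpha_0\le1/(n-2k+1)$.*

The independence assumption for $T_w$ is the one made in PP. It holds automatically if $F$ is empty, an intercept, or a polynomial trend. For instance, with $n=100$, a linear trend, and one generic regressor under test, the size over all stationary errors is exactly $1/97$ for large $C$.

**Remark 3.5.** *(What is not claimed)* We do not decide in general whether the boundary level $\alpha=\alpha_0$ can be kept. Nor do we extend the supplementary statement of PP that the size can be made exactly equal to a prescribed $\alpha$.

### 3.3 Comments on power properties

For fixed $C$ and any error law with $P(N^*)=0$, the power tends to one as $\|R\beta-r\|\to\infty$. We do not study how much power the larger critical values cost.

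A threshold of order $1/n$ is not peculiar to these statistics. Let $\mathbf Y$ follow any alternative and let $\mu_0=X\beta_0$ with $R\beta_0=r$. Concatenate independent copies of $\mathbf Y-\mu_0$ and shift the sequence by an independent uniform element of $\{0,\dots,n-1\}$. The result is a stationary error process that reproduces $\mathbf Y-\mu_0$ with probability at least $1/n$. So *any* test of size $\alpha$ over $\mathfrak P_{\rm all}$ has power at most $n\alpha$.

### 3.4 Extensions

**A.** *(Integrated errors)* The proof of Part 1 of Theorem 3.2 uses stationarity only through the fact that $\Pr(\tau(\mathbf u_{s+1},\dots,\mathbf u_{s+n})\ge C)$ does not depend on $s$. If $e_+\in\mathcal L$, then $\tau$ is a function of first differences. The same critical value is then valid for all errors with strictly stationary increments.

**B.** *(Stochastic regressors)* If $X$ is random and independent of the errors, the results apply conditionally on $X$. If $\tilde X$ has a Lebesgue density, the conclusions of Theorem 3.4 hold almost surely.

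## 4 Computational issues

By Part 3 of Theorem 3.2, finitely many rank computations determine $\alpha_0$ to any given precision. At conventional levels a simpler check is available, which also delivers a critical value. For $1\le h<n$, let $X_h^+$ consist of the last $n-h$ rows of $X$, and $X_h^-$ of the first $n-h$ rows.

**Proposition 4.1.** *Suppose $N^*=\operatorname{span}(X)$ and $2\le m\le n$. Assume that, for $h=1,\dots,m-1$,*
$$X_h^+\beta=X_h^-\tilde\beta\quad\text{implies}\quad R\beta=R\tilde\beta=0.\tag{5}$$
*Then for each such $h$ there is a smallest finite $\lambda_h$ such that*
$$\|Ay\|^2+\|A\tilde y\|^2\le\lambda_h\big(\|My\|^2+\|M\tilde y\|^2\big)\tag{6}$$
*whenever the last $n-h$ coordinates of $y$ equal the first $n-h$ coordinates of $\tilde y$. Let $\kappa>0$ be the minimum, over unit vectors $y\in\mathcal H$, of the smallest eigenvalue of $\hat\Omega(y)$. Then*
$$\operatorname{size}(C,\mathfrak P_{\rm all})\le1/m\quad\text{for every }C>\max_h\lambda_h/\kappa .$$

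For $\alpha=0.05$ this requires 19 rank conditions. Each $\lambda_h$ is a generalized eigenvalue, and for $q=1$ the number $\kappa$ is an ordinary eigenvalue. No simulation is needed, although the resulting critical value may be far from the smallest valid one.

## 5 Size control with non-Gaussian stationary errors: General theory

We first replace the rejection regions by the open sets
$$O_K=\{y\in\mathbb R^n:\ |b'y|>K\|\Pi_{\mathcal H_b}y\|\text{ for some }b\in\mathcal E\},\qquad K>0.$$
These sets contain $\mathcal E$, decrease in $K$, and are invariant under multiplication by nonzero scalars.

**Lemma 5.1.**

1. *The set $\mathcal E$ spans $\mathcal A$. Every $b\in\mathcal E$ satisfies $\mathcal H_b\subseteq\mathcal H$ and $\mathcal H_b^\perp\subseteq N^*$. In particular $\mathcal H_b\neq\{0\}$, and $\mathcal H_b=\mathcal H$ if $N^*=\operatorname{span}(X)$.*

2. *For every $K$ there is a $C$ with $\{\tau\ge C\}\subseteq O_K$. For every $C$ there is a $K$ with $O_K\setminus N^*\subseteq\{\tau\ge C\}$.*

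For $u\in\mathbb R^{\mathbb Z}$ write $u[s]=(u_{s+1},\dots,u_{s+n})'$. Free sets describe which windows of a single sequence can lie in $O_K$ simultaneously.

**Proposition 5.2.** *A finite set $S\subset\mathbb Z$ is free if and only if, for every $K$, there is a $u\in\mathbb R^{\mathbb Z}$ with $u[s]\in O_K$ for all $s\in S$.*

For a subspace $\mathcal V\subseteq\mathbb R^n$ put $\mathcal V^S=\sum_{s\in S}\mathcal V^{(s)}$. Call a nonempty finite set $S$ *rigid* if $\mathcal A^S\subseteq\mathcal H^S$.

**Lemma 5.3.** *If $N^*=\operatorname{span}(X)$, a finite set is free if and only if it has no rigid subset.*

For linear processes we need the following uniform statement about weighted sums.

**Lemma 5.4.** *Let $\nu$ have no atoms and satisfy (2). There are a $\gamma>0$ and, for each finite sum $Z=\sum_jc_j\varepsilon_j$ with $(c_j)\neq0$, a number $\sigma(Z)>0$ such that*
$$\Pr(|Z|>x\sigma(Z))\le2x^{-\gamma}\quad(x\ge1),\tag{7}$$
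$$\lim_{\delta\downarrow0}\ \sup_Z\ \Pr(|Z|\le\delta\sigma(Z))=0.\tag{8}$$

## A Appendix: Proofs for Sections 3 and 4

For $v\in\mathbb R^n$ let $p_v(z)=\sum_tv_tz^{t-1}$, so that $v^{(s)}$ corresponds to $z^sp_v(z)$. Write $\operatorname{ord}_zp_v$ for the order of vanishing at $z\in\mathbb C$, and put $\operatorname{ord}_\infty p_v=n-1-\deg p_v$.

For $z\neq0,\infty$ we have $v'E_s(z)=(z\,d/dz)^s(zp_v(z))$. Hence $v'E_s(z)=0$ for all $s<j$ if and only if $\operatorname{ord}_zp_v\ge j$. For $z\in\{0,\infty\}$ this equivalence is immediate. Therefore
$$\rho(z,\mathcal V)=\min\{\operatorname{ord}_zp_v:\ 0\ne v\in\mathcal V^\perp\}.\tag{A.1}$$

**Proof of Theorem 3.1:** *Part 1.* By Lemma 5.1 it suffices to show that $\sup_{P\in\mathfrak P_\nu}P(O_K)\to0$ as $K\to\infty$. Since $O_K$ is open, the Portmanteau theorem allows us to consider only finite moving averages. Since $\mathcal E$ is finite, we may fix $b\in\mathcal E$. Let $h_1,\dots,h_d$ be an orthonormal basis of $\mathcal H_b$.

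Let $|z|=1$ and $\rho=\rho(z,\mathcal L)$. Because $b\in\mathcal L^\perp$, we have $\operatorname{ord}_zp_b\ge\rho$. If all $p_{h_i}$ had order larger than $\rho$ at $z$, the span in (1) would lie in $\mathcal H_b^\perp\subseteq N^*$. So (1) gives $\min_i\operatorname{ord}_zp_{h_i}\le\operatorname{ord}_zp_b$.

Consider the real rational functions
$$G_i(z)=\frac{p_b(z)\,p_{h_i}(1/z)}{\sum_jp_{h_j}(z)\,p_{h_j}(1/z)}.$$
On the unit circle $|G_i|\le|p_b|/(\sum_j|p_{h_j}|^2)^{1/2}$, so they have no poles there. Their Laurent coefficients on the circle thus satisfy $|g_{il}|\le c\,\vartheta^{2|l|}$ for some $c>0$ and $0<\vartheta<1$. The identity $\sum_iG_ip_{h_i}=p_b$ gives $b^{(0)}=\sum_{i,l}g_{il}h_i^{(l)}$, and hence
$$b'\mathbf U=\sum_{i=1}^d\sum_{l\in\mathbb Z}g_{il}\,h_i'\mathbf u[l]\quad\text{almost surely.}\tag{A.2}$$
The rearrangement is justified because $\sum_t\vartheta^{2|t|}|\mathbf u_t|<\infty$ almost surely, by (7) and the Borel–Cantelli lemma.

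Each $h_i'\mathbf U$ is a nonzero finite linear combination of the $\varepsilon_j$, since a product of nonzero Laurent polynomials is nonzero. Put $\sigma=\max_i\sigma(h_i'\mathbf U)$ and let $x\ge1$. By stationarity and (7), the inequalities $|h_i'\mathbf u[l]|\le x\sigma\vartheta^{-|l|}$ hold for all $i$ and $l$ outside an event of probability at most $2dx^{-\gamma}\sum_l\vartheta^{\gamma|l|}$. With (A.2) this yields
$$\Pr(|b'\mathbf U|>c'x\sigma)\le c''x^{-\gamma},$$
where $c'$ and $c''$ do not depend on $\psi$.

Choose $i$ with $\sigma(h_i'\mathbf U)=\sigma$. As $\|\Pi_{\mathcal H_b}\mathbf U\|\ge|h_i'\mathbf U|$,
$$\Pr\big(|b'\mathbf U|>K\|\Pi_{\mathcal H_b}\mathbf U\|\big)\le c''x^{-\gamma}+\Pr\big(|h_i'\mathbf U|\le c'x\sigma/K\big).$$
Take $x=K^{1/2}$. By (8), the right-hand side tends to zero uniformly in $\psi$.

*Part 2.* We first find $\pi_\nu>0$ and finite linear combinations $Z_j$ of the innovations such that, for every $\delta>0$,
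$$\liminf_j\Pr(|Z_j|\le\delta)\ge\pi_\nu,\qquad\liminf_j\Pr(|Z_j|\ge1/2)\ge\pi_\nu.\tag{A.3}$$
If $\nu$ has an atom, take $Z_j=\lambda(\varepsilon_1-\varepsilon_2)$ with a sufficiently large fixed $\lambda$.

If (2) fails, choose $x_j\to\infty$ such that $P_j=\Pr(|\varepsilon|>x_j)>0$ and $V(x_j)/(x_j^2P_j)\to0$. Put $J_j=\lceil1/(2P_j)\rceil$ and
$$Z_j=x_j^{-1}\sum_{i=1}^{2J_j}(-1)^i\varepsilon_i .$$
The number of indices with $|\varepsilon_i|>x_j$ converges in law to a Poisson variable with mean one. The other terms contribute a variable with mean zero and variance at most $2J_jV(x_j)/x_j^2\to0$. Considering the events of no large term and of exactly one large term gives (A.3) with $\pi_\nu=e^{-1}$.

Given $C$, choose $K$ with $O_K\setminus N^*\subseteq\{\tau\ge C\}$. This set is nonempty, open, and invariant under nonzero scalars. Pick a point $y$ in it. Write $Z_j=\sum_ic_i\varepsilon_i$, and define the finite moving average
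$$\zeta_l=\sum_ic_i\varepsilon_{l-2ni},\qquad\mathbf u_t=\sum_{s=1}^ny_s\zeta_{t-s}.$$
The variables $\zeta_l$ with $|l|<n$ are independent copies of $Z_j$. Moreover $\mathbf U=\zeta_0y+\sum_{0<|l|<n}\zeta_ly^l$ for fixed vectors $y^l$.

Consequently there is a $\delta>0$, not depending on $j$, such that $\mathbf U\in O_K\setminus N^*$ whenever $|\zeta_0|\ge1/2$ and $|\zeta_l|\le\delta$ for $0<|l|<n$. Now apply (A.3). ∎

**Proof of Theorem 3.2:** *Upper bound.* Fix $\ell$. The set $\{0,\dots,\ell-1\}$ has finitely many subsets. So by Proposition 5.2 there is a $K$ such that, for every $u\in\mathbb R^{\mathbb Z}$, the set of $s\in\{0,\dots,\ell-1\}$ with $u[s]\in O_K$ is free. Choose $C$ with $\{\tau\ge C\}\subseteq O_K$. Then
$$\sum_{s=0}^{\ell-1}\mathbf 1(\tau(u[s])\ge C)\le m_\ell\quad\text{for every }u\in\mathbb R^{\mathbb Z}.$$
Taking expectations under a stationary law gives $\operatorname{size}(C,\mathfrak P_{\rm all})\le m_\ell/\ell$. This proves Part 1.

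*Lower bound.* Fix $C$ and $\ell$, and choose $K$ with $O_K\setminus N^*\subseteq\{\tau\ge C\}$. By Proposition 5.2 there is a sequence $u$ with $u[s]\in O_K$ for $m_\ell$ values $s\in\{0,\dots,\ell-1\}$.

Define a Markov chain with states $0$ and $(\pm,t)$, $1\le t\le\ell+n-1$. From $0$ it moves to $0$, $(+,1)$, $(-,1)$ with probabilities $1/2$, $1/4$, $1/4$. From $(\pm,t)$ it moves to $(\pm,t+1)$, or to $0$ if $t=\ell+n-1$. The chain is irreducible and aperiodic. Its stationary law gives mass $1/(\ell+n+1)$ to each pair $\{(+,t),(-,t)\}$.

Run the chain in stationarity. Let $\mathbf v$ be the process that takes the value $\pm u_t$ in state $(\pm,t)$ and the value $0$ in state $0$. It has mean zero. If the state at time $1$ is $(\pm,s+1)$ with $0\le s<\ell$, then $\mathbf v[0]=\pm u[s]$. Thus $\Pr(\mathbf v[0]\in O_K)\ge m_\ell/(\ell+n+1)$.

Let $\mathbf u=\mathbf v+\delta\mathbf g$, where $\mathbf g$ is independent standard Gaussian white noise. Then $\Pr(\mathbf U\in N^*)=0$, and openness of $O_K$ gives
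$$\liminf_{\delta\downarrow0}\Pr(\tau(\mathbf U)\ge C)\ \ge\ \frac{m_\ell}{\ell+n+1}\ \ge\ \frac{\alpha_0\,\ell}{\ell+n+1}.$$
Letting $\ell\to\infty$ proves Part 2. The first inequality holds for every $C$, so together with Part 1 it gives $m_\ell/(\ell+n+1)\le\alpha_0$.

Finally, the sets $\{0,n,2n,\dots,jn\}$ are free, because their windows are disjoint and $b\perp\mathcal H_b$. Hence $m_\ell\ge\ell/n$. ∎

**Proof of Theorem 3.3:** Since $\mathcal L\subseteq\operatorname{span}(X)$, condition (4) says that $\rho(z,\mathcal L)=\rho(z,\operatorname{span}(X))$ for all $z$. Let $h_1,\dots,h_d$ be a basis of $\mathcal H$ in which $D=\deg p_{h_1}$ is the largest degree. Let $g$ be the greatest common divisor of the $p_{h_i}$. By (A.1) and $\mathcal L^\perp=\mathcal A\oplus\mathcal H$, condition (4) is equivalent to
$$g\text{ divides }p_a\text{ and }\deg p_a\le D,\quad\text{for every }a\in\mathcal A.\tag{A.4}$$

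If $\alpha_0<1$, some finite set is not free. By Lemma 5.3 there is a rigid set $S$, and after a translation $\min S=0$. The relation $a^{(0)}\in\mathcal H^S$ shows that $g$ divides $p_a$. The relation $a^{(\max S)}\in\mathcal H^S$ shows that $\deg p_a\le D$.

Conversely, assume (A.4), and let $a\in\mathcal A$ and $0\le s<n$. By Bézout's identity, $z^sp_a=\sum_ig_ip_{h_i}$ for real polynomials $g_i$. Reducing modulo $p_{h_1}$ and absorbing the quotients in $g_1$, we may assume $\deg g_i<D$ for $i\ge2$. Comparing degrees then gives $\deg g_1\le\max(s,D-1)$.

All $g_i$ therefore have degree less than $n$. So $\{0,\dots,n-1\}$ is rigid, and $\alpha_0\le m_n/n<1$. ∎

**Proof of Proposition 4.1:** The admissible pairs $(y,\tilde y)$ form a linear space, on which both sides of (6) involve nonnegative quadratic forms. If $My=M\tilde y=0$, then (5) gives $Ay=A\tilde y=0$. Hence $\lambda_h$ is finite.

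The matrix $\hat\Omega(y)$ is a homogeneous quadratic function of $My$ and is positive definite if $My\neq0$. So $\kappa>0$, and $\tau(y)\ge C$ implies $\|Ay\|^2\ge\kappa C\|My\|^2>\max_h\lambda_h\|My\|^2$. By (6), this happens for at most one of any $m$ consecutive windows of a sequence. Take expectations. ∎

**Proof of the claims in Example 3.2:** The space $\mathcal A$ is spanned by the demeaned $x$, which has no zero coordinate. So $N^*=\operatorname{span}(X)$. Every vector in $\operatorname{span}(X)_{\mathbb C}$ has two equal consecutive coordinates. Neither $E_1(1)$ nor $E_0(z)$, for $|z|=1$ and $z\ne1$, has this property. This gives (1).

Let $m=\min(t_0,n-t_0)$. For $1\le h<m$, the second columns of $X_h^+$ and $X_h^-$ each have one jump, at different positions. Hence (5) holds, and the size is at most $1/m$ for large $C$. [For $m=1$ this bound is trivial.]

For the lower bound, fix $s$ and let $u_t=\mathbf 1(t>s+t_0)$, so that $u[s]=x$ and $b'u[s]\neq0$. If $m=t_0$, the windows $u[s+jm]$, $j\ge1$, are constant. If $m=n-t_0$, the windows $u[s-jm]$ are. All these windows are orthogonal to $\mathcal H$. Thus $\{0,m,\dots,jm\}$ satisfies (3), in decreasing or increasing order respectively, and $\alpha_0\ge1/m$. ∎

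**Proof of Theorem 3.4:** Clearly $X$ has rank $k$ for almost every $\tilde X$. Lemma A.3 of PP states that, under our assumptions on $F$ and $R$ for $T_w$, one has $\mathsf B=\operatorname{span}(X)$ for almost every $\tilde X$. We may therefore assume $N^*=\operatorname{span}(X)$.

*Part 1.* Put $d=n-k$, $n'=n-k_F>d$, $\Theta(z)=\sum_j\theta_jz^j$, and $\mathcal F=\operatorname{span}(F)^\perp$. Then $\mathcal A+\mathcal H\subseteq\mathcal F$, and $\mathcal F$ corresponds to the polynomials $\Theta p$ with $\deg p<n'$. For finite $S$ let
$$I(S)=\bigcup_{s\in S}\{s+1,\dots,s+n'\}.$$
The Laurent polynomials $z^{t-1}\Theta(z)$, $t\in I(S)$, form a basis of $\mathcal F^S$. Call $S$ *critical* if it is minimal under inclusion among the nonempty finite sets with $d|S|\ge|I(S)|$.

**Step 1:** Let $S$ be critical. We claim that there is a map $\omega:I(S)\to S$ with $1\le t-\omega(t)\le n'$ for all $t$, whose fibres have at most $d$ elements.

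For nonempty $P\subseteq I(S)$, let $\Gamma$ be the set of $s\in S$ for which $I(\{s\})$ meets $P$. Then $S\setminus\Gamma$ is a proper subset of $S$. By minimality,
$$d(|S|-|\Gamma|)\le|I(S\setminus\Gamma)|\le|I(S)|-|P|\le d|S|-|P|.$$
So $|P|\le d|\Gamma|$. Hall's marriage theorem, applied with $d$ copies of each $s$, gives the claim. Put $d_s=|\omega^{-1}(s)|$.

**Step 2:** For critical $S$ we construct one design with $\mathcal H^S=\mathcal F^S$. For $\delta>0$ and $i=1,\dots,d$, define $h_i\in\mathcal F$ by
$$p_{h_i}(z)=\Theta(z)\sum_{j=1}^{n'}\delta^{j^2}j^{\,i-1}z^{j-1}.$$
These vectors are linearly independent by the Vandermonde determinant. Their span therefore equals $\operatorname{span}(F,\tilde X)^\perp$ for some $\tilde X$.

Form the square matrix whose rows are the coordinates of the $h_i^{(s)}$, for $s\in S$ and $i\le d_s$, in the above basis of $\mathcal F^S$. Its entry in column $t$ is $\delta^{(t-s)^2}(t-s)^{i-1}$ if $1\le t-s\le n'$, and zero otherwise. By Laplace expansion along the blocks of rows with equal $s$, its determinant is
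$$\sum_{\tilde\omega}c(\tilde\omega)\,\delta^{\sum_t(t-\tilde\omega(t))^2}.$$
The sum runs over all maps as in Step 1 with fibre sizes $d_s$. Each $c(\tilde\omega)$ is, up to sign, a product of Vandermonde determinants with distinct nodes, and hence nonzero.

Suppose $t<t'$ and $\tilde\omega(t)>\tilde\omega(t')$. Then
$$\tilde\omega(t')<\tilde\omega(t)<t<t'\le\tilde\omega(t')+n',$$
so exchanging the two values gives another admissible map. The exchange lowers the exponent by $2(t'-t)(\tilde\omega(t)-\tilde\omega(t'))>0$.

A map with the smallest exponent is thus nondecreasing, and there is only one nondecreasing map with the given fibre sizes. The lowest power of $\delta$ therefore occurs exactly once, and the determinant is nonzero for small $\delta$.

**Step 3:** The columns of $\det(X'X)M$ span $\mathcal H$ and are polynomial in $\tilde X$. So $\dim\mathcal H^S=|I(S)|$ holds whenever one of finitely many polynomial minors is nonzero. By Step 2, one of them is not the zero polynomial.

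There are countably many critical sets. Hence, for almost every $\tilde X$, every critical $S$ satisfies $\mathcal H^S=\mathcal F^S\supseteq\mathcal A^S$, and so is rigid. By Lemma 5.3, a nonempty free $S\subseteq\{0,\dots,\ell-1\}$ then has no critical subset. This forces $d|S|<|I(S)|\le\ell+n'-1$. Letting $\ell\to\infty$ gives $\alpha_0\le1/d$.

**Step 4:** Since $\theta_0\neq0$, an element of $\operatorname{span}(F)$ whose last $k_F$ coordinates vanish is zero. So, for almost every $\tilde X$, the last $k$ rows of $X$ form a nonsingular matrix. Any $k$ numbers are then the last $k$ coordinates of an element of $\operatorname{span}(X)$.

Fix $b\in\mathcal E$ and $j\ge0$, and put $u[jd]=b$. Windows at distance $d$ overlap in $k$ coordinates. We can therefore extend $u$ to the left, $d$ coordinates at a time, so that $u[id]\in\operatorname{span}(X)$ for all $0\le i\le j$. This $u$ is orthogonal to each $\mathcal H^{(id)}$, $0\le i\le j$, but not to $b^{(jd)}$.

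As $j$ was arbitrary, the sets $\{0,d,\dots,jd\}$ are free. Hence $m_\ell\ge\ell/d$ and $\alpha_0=1/d$.

**Step 5:** Suppose $k=k_F+1$. Then $n'=d+1$, so the sets $\{0,h\}$ with $1\le h<d$ are critical, and hence rigid. If $X_h^+\beta=X_h^-\tilde\beta$, there is a sequence with $u[0]=X\beta$ and $u[h]=X\tilde\beta$. It is orthogonal to $\mathcal H^{\{0,h\}}\supseteq\mathcal A^{\{0,h\}}$, which gives (5). Proposition 4.1 with $m=d$ and Part 2 of Theorem 3.2 complete the proof of Part 1. [For $d=1$ the upper bound is trivial.]

*Part 2.* Fix $1\le h\le n-2k$. Write $x^+$ and $x^-$ for the last and the first $n-h$ coordinates of $x\in\mathbb R^n$. Let $\mathcal G\subseteq\mathbb R^{n-h}$ have codimension at least two, and choose linearly independent $f_1,f_2\in\mathcal G^\perp$. Consider the polynomial
$$x\mapsto(f_1'x^+)(f_2'x^-)-(f_1'x^-)(f_2'x^+).$$
If it vanished identically, unique factorization would make the form $f_1'x^+$ proportional to $f_1'x^-$ or to $f_2'x^+$. The first is impossible because the supports differ, and the second by independence. So $x^+$ and $x^-$ are linearly independent modulo $\mathcal G$ for almost every $x$.

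Apply this to the columns of $\tilde X$ in turn, with $\mathcal G$ spanned by both truncations of all preceding columns of $X$. At each stage $\dim\mathcal G\le2k-2\le n-h-2$. By Fubini's theorem, for almost every $\tilde X$ the columns of $(\tilde X_h^+,\tilde X_h^-)$ are linearly independent modulo $\operatorname{span}(F_h^+,F_h^-)$. Since $R=(0,\tilde R)$, this implies (5). Now use Proposition 4.1 with $m=n-2k+1$, together with Theorem 3.2. ∎

## B Appendix: Proofs for Section 5

**Proof of Lemma 5.1:** By Rockafellar (1969), every nonzero $a\in\mathcal A$ is a sum of elementary vectors whose nonzero coordinates have the same signs as the corresponding coordinates of $a$. Thus
$$a=\sum_{b\in\mathcal E}\lambda_bb,\qquad|\lambda_bb_t|\le|a_t|\ \text{ for all }b\text{ and }t.\tag{B.1}$$
In particular $\mathcal E$ spans $\mathcal A$. For $T_w$, the relation $y\perp\mathcal H_b$ means that $\operatorname{diag}(b)My=0$, which implies $y\in\mathsf B$. The rest of Part 1 is immediate.

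For Part 2 it suffices to show that, outside $N^*$, the statistic $\tau(y)$ lies between two positive constant multiples of $\max_{b\in\mathcal E}(b'y)^2/\|\Pi_{\mathcal H_b}y\|^2$.

For $T_{E,\mathsf W}$, homogeneity and compactness show that the eigenvalues of $\hat\Omega(y)$ lie between positive multiples of $\|My\|^2$. The claim follows because $\mathcal E$ spans $\mathcal A$.

For $T_w$, replacing $\mathcal W_n$ by the identity changes $\tau$ by a factor bounded away from zero and infinity. After this replacement,
$$\tau(y)^{1/2}=\max_{0\ne a\in\mathcal A}\frac{|a'y|}{\|\operatorname{diag}(a)My\|}\qquad(y\notin N^*).$$
Let $t(y)$ be the same maximum restricted to $\mathcal E$. By (B.1),
$$|a'y|\le t(y)\sum_{b\in\mathcal E}\|\operatorname{diag}(\lambda_bb)My\|\le|\mathcal E|\,t(y)\,\|\operatorname{diag}(a)My\|.$$
So $t\le\tau^{1/2}\le|\mathcal E|\,t$. Finally, the seminorms $\|\operatorname{diag}(b)My\|$ and $\|\Pi_{\mathcal H_b}y\|$ have the same null space and are therefore equivalent. ∎

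**Proof of Proposition 5.2:** Assume (3). For each $i$ choose a finitely supported sequence $u^i$ that is orthogonal to the right-hand side of (3) but not to $b_i^{(s_i)}$. Put $u=\sum_{i=1}^m\lambda^iu^i$.

As a polynomial in $\lambda$, the vector $\Pi_{\mathcal H_{b_j}}u[s_j]$ has degree less than $j$, because $u^i\perp\mathcal H_{b_j}^{(s_j)}$ for $i\ge j$. The scalar $b_j'u[s_j]$ has degree at least $j$. For given $K$ and large $\lambda$, all $u[s_j]$ therefore lie in $O_K$.

Conversely, assume the windows indexed by $S$ can be placed in $O_K$ for every $K$. As $\mathcal E$ and $S$ are finite, there is one assignment $s\mapsto b_s$ such that, for arbitrarily large $K$, some $u$ satisfies
$$|b_s'u[s]|>K\|\Pi_{\mathcal H_{b_s}}u[s]\|\quad\text{for all }s\in S.\tag{B.2}$$

We claim that every nonempty $S'\subseteq S$ contains an $s$ with $b_s^{(s)}\notin\sum_{s'\in S'}\mathcal H_{b_{s'}}^{(s')}$. Otherwise there is a $K_0$ such that
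$$|b_s'u[s]|\le K_0\max_{s'\in S'}\|\Pi_{\mathcal H_{b_{s'}}}u[s']\|\quad\text{for all }u\text{ and all }s\in S'.$$
Taking for $s$ an index at which the maximum is attained contradicts (B.2) for $K\ge K_0$.

Now choose $s_m$ by applying the claim to $S$, then $s_{m-1}$ by applying it to $S\setminus\{s_m\}$, and so on. This enumeration satisfies (3). ∎

**Proof of Lemma 5.3:** Here $\mathcal H_b=\mathcal H$ for every $b\in\mathcal E$. Let $S$ be free and let $S'\subseteq S$ be nonempty. Applying (3) to the element of $S'$ that comes last in the enumeration shows that $S'$ is not rigid.

Conversely, suppose no subset of $S$ is rigid. Since $\mathcal E$ spans $\mathcal A$, every nonempty $S'\subseteq S$ admits $s\in S'$ and $b\in\mathcal E$ with $b^{(s)}\notin\mathcal H^{S'}$. Construct the enumeration backwards as in the preceding proof. ∎

**Proof of Lemma 5.4:** Let $\varphi(c)=E\min(1,c^2\varepsilon^2)$. This function is even and continuous, and it increases weakly from $0$ to $1$ on $[0,\infty)$. For $c>0$,
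$$\varphi(c)=c^2V(1/c)+\Pr(|\varepsilon|>1/c)=\int_0^c2aV(1/a)\,da.$$
By (2) there are $c_*\in(0,1]$ and $\gamma>0$ with $c\varphi'(c)\ge\gamma\varphi(c)$ for almost all $c\in(0,c_*]$. Hence
$$\varphi(ac)\le a^\gamma\varphi(c)\qquad(0\le a\le1,\ |c|\le c_*).\tag{B.3}$$

Rescale $Z$ so that $\sum_j\varphi(c_j)=\eta:=\varphi(c_*)/2$. Then all $|c_j|\le c_*$. Let $\mu$ be a median of the rescaled $Z$, and set $\sigma(Z)=1+|\mu|$. [For the original sum, $\sigma$ is obtained by undoing the rescaling.]

*Proof of (7).* Let $Z'$ be an independent copy of $Z$, and let $x\ge1$. Truncate all summands of $Z$ and $Z'$ at $x$. The difference of the truncated sums has mean zero, so Chebyshev's inequality and (B.3) give
$$\Pr(|Z-Z'|>x)\le2\sum_j\varphi(c_j/x)\le x^{-\gamma}.$$
By the symmetrization inequality,
$$\Pr(|Z-\mu|>x)\le2x^{-\gamma}.\tag{B.4}$$
This implies (7), because $x\sigma(Z)\ge x+|\mu|$.

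*Proof of (8).* Let $Q(\delta)$ be the supremum of $\Pr(|Z-a|\le\delta)$ over all rescaled $Z$ and all real $a$. We first show that $Q(\delta)\to0$ as $\delta\downarrow0$.

If some $|c_j|\ge\sqrt\delta$, conditioning on the other innovations bounds the probability by $\sup_a\Pr(|\varepsilon-a|\le\sqrt\delta)$. This tends to zero because $\nu$ has no atoms.

Otherwise put $\lambda=c_*/\sqrt\delta$, with $\delta$ so small that $\lambda\ge1$ and $2\lambda\delta\le1$. Then $|\lambda c_j|\le c_*$, and (B.3) gives $\sum_j\varphi(\lambda c_j)\ge\lambda^\gamma\eta$.

Let $\tilde\varphi(c)=E\min(1,c^2(\varepsilon_1-\varepsilon_2)^2)$, and choose $a_0$ with $\Pr(|\varepsilon|\le a_0)\ge1/2$. On the event $\{|\varepsilon_1|>2a_0,\ |\varepsilon_2|\le a_0\}$ we have $|\varepsilon_1-\varepsilon_2|\ge|\varepsilon_1|/2$. Therefore $\varphi(c)\le4a_0^2c^2+8\tilde\varphi(c)$. Also $\tilde\varphi(c)\ge c^2\tilde\varphi(1)$ for $|c|\le1$, with $\tilde\varphi(1)>0$. So $\varphi$ is bounded by a constant multiple of $\tilde\varphi$ on $[-1,1]$.

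The inequality of Esseen (1968) states that, for independent $\xi_j$ with independent copies $\xi_j'$ and an absolute constant $c_E$,
$$\sup_a\Pr\Big(a\le\sum_j\xi_j\le a+1\Big)\le c_E\Big(\sum_jE\min\big(1,(\xi_j-\xi_j')^2\big)\Big)^{-1/2}.$$
Applied to $\xi_j=\lambda c_j\varepsilon_j$, it bounds $\Pr(|Z-a|\le\delta)$ by a constant multiple of $\lambda^{-\gamma/2}$, with a constant depending only on $\nu$. Hence $Q(\delta)\to0$.

If $\sigma(Z)\le\delta^{-1/2}$, then $\Pr(|Z|\le\delta\sigma(Z))\le Q(\sqrt\delta)$. If $\sigma(Z)>\delta^{-1/2}$, then $|Z|\le\delta\sigma(Z)$ implies $|Z-\mu|>(1-\delta)\delta^{-1/2}-1$. By (B.4), the probability of this event tends to zero uniformly in $Z$. This proves (8). ∎
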